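# A Sharp Receptive-Field Law for Accelerated Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) on a $d$-dimensional lattice of side $L$ typically faces a communication barrier of order $L^{d/2}$. Accelerated parallel tempering (APT) lowers this barrier by placing learned transports between neighbouring temperatures. We determine how far local transports can lower it, whatever their width and however they are trained. For the planar Ising and three-state Potts models, the optimum over convolutional transports with receptive field $R$, all schedules and all numbers of chains is of order $(L/R)e^{-\Theta(R/\xi)}$. Here $\xi$ is the correlation length of the target, and the law holds up to and including the critical point. At criticality, therefore, transports built from steps of bounded range improve the compute-normalised round trip rate of PT by at most a constant factor. For the Ising model in every dimension $d\ge2$, a polylogarithmic receptive field can make the barrier bounded if and only if the target is above the critical temperature. These results follow from two general theorems. The first reduces optimal transport design to a convex control-variate problem. The second bounds the rejection rate from below by a finite-size invariant that local transports cannot change.

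## 1 Introduction

Many sampling problems in the natural sciences concern a distribution $\pi\propto e^{-\beta H}$ whose energy is a sum of local terms. *Parallel tempering* connects $\pi$ to a tractable reference through a ladder of distributions and exchanges states between neighbouring levels. Its round trip rate is limited by a *communication barrier*, which for weakly dependent targets grows like the square root of the number of variables (Syed et al., 2022).

*Accelerated parallel tempering* (Zhang et al., 2026) transports both states before proposing an exchange. It builds on Ballard & Jarzynski (2009) and contains the flow-based exchanges of Invernizzi et al. (2022). Zhang et al. express the round trip rate through the rejection rates of given transports and identify its limit for many chains. Their analysis does not say how small the barrier can be made. They close by asking for criteria to choose between PT and APT.

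In applications, the answer depends on how cost scales with system size. The scalability of flows is a central concern in lattice field theory (Abbott et al., 2023). There, learned layers and nonequilibrium exchanges have been reported to give constant-factor savings (Bonanno et al., 2026a,b). Experiments cannot tell whether a wider or better-trained network would do more. Nor can a light-cone argument: a ladder of $N$ transports with receptive field $R$ carries information over distance $NR$, and $N$ may be arbitrarily large. How much can the best local transport achieve?

We answer this question for the planar Ising and three-state Potts models. At the critical point the optimal barrier is of order $L/R$, and no choice of schedule or number of chains does better with convolutional transports (Theorem 3). The law is the same for both models, although they belong to different universality classes. If an iteration is charged in proportion to its receptive field, the largest possible speed-up over PT in the disordered phase is of order

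$$\frac{L/\xi}{\log(eL/\xi)},\qquad \xi\le L,$$

and it is of constant order when $\xi\ge L$ (Corollary 1). For the Ising model in any dimension $d\ge2$, the decay of the barrier in $R$ changes from exponential to at best polynomial exactly at the phase transition (Theorem 4).

The main new ingredient is the lower bound. A convolutional transport can be run on lattices other than the one it was trained on. We show that if it works on a large torus, it must also work on two small ones. A cut-and-paste identity then forces it nearly to preserve a combination $\Psi$ of their partition functions (Theorem 2). This quantity is zero at the reference and of order one at a critical target, and every change in it must be paid for in rejections.

The closest theoretical work concerns local channels between Gibbs states. Ma et al. (2025) construct such channels under decay of correlations, which anticipates our upper bounds away from criticality. Xun et al. (2026) exhibit a symmetry-broken phase within which cooling requires depth of order $L$. That is a bound on total depth, whereas ours survives when the total depth of the ladder is unbounded. Weighted periodic-point counts are classical invariants of exact block codes (Parry & Tuncel, 1982), and Theorem 2 may be read as a quantitative version for approximate, stochastic codes. Our upper bounds draw on escorted dynamics (Vaikuntanathan & Jarzynski, 2008), its jump-process form (Holderrieth et al., 2025), and zero-variance control variates (Assaraf & Caffarel, 1999).

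## 2 Accelerated Parallel Tempering

An *accelerator* between $\pi=\tilde\pi/Z$ and $\pi'=\tilde\pi'/Z'$ consists of forward and backward Markov kernels. Running the forward kernels from $\pi$ and the backward kernels from $\pi'$ gives equivalent path measures $\mathbb P$ and $\mathbb Q$. APT draws a path from each side and accepts the exchange by a Metropolis rule based on the weight $w=(Z'/Z)\,\mathrm d\mathbb Q/\mathrm d\mathbb P$. The stationary rejection rate is

$$r(\mathbb P,\mathbb Q)=\|\mathbb P\otimes\mathbb Q-\mathbb Q\otimes\mathbb P\|_{\rm TV}\ \ge\ \|\mathbb P-\mathbb Q\|_{\rm TV}. \tag{1}$$

The equality is Theorem 1 of Zhang et al. (2026), and the inequality follows by taking marginals.

**Round trips.** A *ladder* is a sequence $\pi^0,\dots,\pi^N$ with an accelerator for each neighbouring pair. Its *inefficiency* is

$$\mathcal E=\sum_{n=1}^N\frac{r_n}{1-r_n}.$$

Under the efficient local exploration assumption of Zhang et al., their Proposition 2 gives the round trip rate $\tau=(2+2\mathcal E)^{-1}$. For smooth families of accelerators, $\mathcal E$ tends to the global barrier as the ladder is refined. We use efficient local exploration only to translate statements about $\mathcal E$ into statements about $\tau$.

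**Lattice targets.** A torus is a set $\Gamma=\prod_{i=1}^d\mathbb Z_{n_i}$ with the sup-distance. The sampler runs on $\mathbb T=\mathbb Z_L^d$. We write $B_k(v)$ for the ball of radius $k$, $B_k=B_k(0)$, and $A^{+k}$ for the $k$-neighbourhood of $A$. For a local function $f$, we write $f_v$ for its translate to $v$.

Spins take values in a standard probability space $S$. A *Gibbs model of range $R$* is a bounded function $u$ of $x_{B_R}$. On each torus it defines a distribution with density $\exp(-\sum_vu_v)/Z_\Gamma$ with respect to the product measure.

Except in Theorem 2, $S$ is finite and we use the geometric path

$$\pi^\beta\propto e^{-\beta H},\qquad H=\sum_vh_v,\qquad 0\le\beta\le\beta_*,$$

where $h$ depends on the spins in $\{0,1\}^d$. Constants $c,C>0$ may change from line to line and never depend on $L$, $R$ or $N$.

## 3 Local Accelerators

A *local accelerator* is a finite sequence of layers acting on arrays indexed by the sites. The first input and last output are spin configurations. Intermediate entries may lie in any standard Borel spaces with $\sigma$-finite reference measures. A layer of radius $\rho\ge1$ has one of two forms.

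- A *stochastic layer* replaces $(o_v,a_v)$ by $(o_v,b_v)$, leaving $o$ unchanged. Forwards, the $b_v$ are drawn independently from positive densities depending on $(o,a)_{B_\rho(v)}$. Backwards, the $a_v$ are drawn independently from positive densities depending on $(o,b)_{B_\rho(v)}$. Any of the three components may be trivial. We call each single-site draw a *gate*.
- A *flow layer* is a bijection such that it and its inverse compute the entry at $v$ from the entries in $B_\rho(v)$. Its Jacobian is a product over $v$ of positive functions of the entries in $B_\rho(v)$.

The accelerator has *receptive field $R$* if its radii sum to at most $R$. The local rules are arbitrary measurable functions, so there is no restriction on width or training. The definition includes coupling flows, controlled diffusion and denoising steps with local drifts, auxiliary variables and dequantisation.

**Convolutional ladders.** An accelerator is *convolutional* if its rules are periodic in $v$, with a period $m\le R$ dividing $L$. We also require these rules to define an accelerator on every torus whose sides are multiples of $m$ and exceed $10R$. This is automatic for stochastic layers and coupling layers. We put

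$$\mathcal E^*_R=\inf\mathcal E,$$

where the infimum is over all $N$, all schedules $0=\beta_0<\dots<\beta_N=\beta_*$, and all convolutional accelerators with receptive field $R$ and a common period. Different levels may use unrelated networks.

**Regular families.** In the limit of many chains we can dispense with weight sharing. A *regular family* provides, for each $\beta$ and all small $\delta>0$, a local accelerator between $\pi^\beta$ and $\pi^{\beta+\delta}$ such that:

- its alphabets are finite, and only the gate probabilities depend on $\delta$;
- these probabilities are within $O(\delta)$ of limits, which may vanish, and the limiting path measures satisfy $\mathbb P^0=\mathbb Q^0$;
- $\lambda(\beta)=\lim_{\delta\downarrow0}r/\delta$ exists and is measurable.

The condition $\mathbb P^0=\mathbb Q^0$ is Assumption 4 of Zhang et al. The global barrier of the family is $\int_0^{\beta_*}\lambda\,\mathrm d\beta$. We write $\Lambda_R^*$ for its infimum over regular families with receptive field $R$.

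## 4 Analysis of Local Accelerators

**The optimal barrier.** Let $\mathcal G_\beta(F)=\frac12\mathbb E|F(X)-F(X')|$ for independent $X,X'\sim\pi^\beta$. The local barrier of PT is $\mathcal G_\beta(H)$. A *control variate of radius $\rho$* is a function

$$g=f-\pi^\beta[f\mid x_{B_\rho^c}],$$

where $f$ depends only on $x_{B_\rho}$. Define

$$\lambda_\rho(\beta)=\inf_g\ \mathcal G_\beta\Big(H+\sum_vg_v\Big).$$

This is a finite-dimensional convex problem in $f$. It describes the best accelerator, up to a constant factor in the receptive field; see Appendix A.1 for the proof.

**Theorem 1.** *Let $7\le R\le L/20$. Then*

$$\int_0^{\beta_*}\lambda_{3R}\,\mathrm d\beta\le\Lambda_R^*,\qquad \max\{\Lambda_R^*,\mathcal E_R^*\}\le\int_0^{\beta_*}\lambda_{\lfloor R/7\rfloor}\,\mathrm d\beta .$$

*Moreover, each control variate $g$ of radius $\rho\le R/7$ is realised by three-layer accelerators of period one and receptive field $7\rho$, with*

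$$r=\delta\,\mathcal G_\beta\Big(H+\sum_vg_v\Big)+O(\delta^2). \tag{2}$$

The choice $f=-h$ replaces each energy term by its conditional mean given the spins outside a ball. Let

$$I_\beta(k)^2=\operatorname{Var}_{\pi^\beta}\big(\pi^\beta[h\mid x_{B_k^c}]\big).$$

**Proposition 1.** *For $1\le\rho\le L/8$,*

$$\lambda_\rho(\beta)\le C_d\,L^{d/2}\sum_{k=2^j\rho\le L/8,\ j\ge0}k^{d/2}I_\beta(k).$$

The proof is in Appendix A.2.

**A finite-size invariant.** Fix a scale $\ell$, put $s=20\ell$, and let $\Gamma_j=\mathbb Z_{js}\times\mathbb Z_s^{d-1}$ for $j=2,3$. For a Gibbs model $\pi$ define

$$\Psi_\ell(\pi)=3\log Z_{\Gamma_2}-2\log Z_{\Gamma_3}.$$

The volume terms cancel, so $\Psi_\ell=0$ for a product measure.

A *box* is a product of arcs of at least $\ell$ sites, where an arc may be a whole circle. A *half* of a box is obtained by replacing one whole circle by a half circle.

**Assumption 1** (Bounded influence at scale $\ell$). *For some $\kappa\in(0,1)$, the following hold on $\Gamma_2$ and $\Gamma_3$.*

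1. *For each box $A$, the conditional law of $x_A$ given any configuration outside $A^{+\ell}$ is at least $\kappa$ times its conditional law given any other.*
2. *Let $A$ be a half of a box $D$, and take two configurations that agree outside $D$. The two conditional laws of $x_A$ given these configurations outside $A^{+\ell}\cap D$ are at total variation distance at most $1-\kappa$.*

The assumption does not ask for influences to be small. We prove that it holds at the planar critical points with $\kappa$ independent of $\ell$.

**Theorem 2.** *Let $\pi,\pi'$ be Gibbs models of range $R$ satisfying Assumption 1 at a scale $\ell$ with $6R\le\ell\le L/60$. Every convolutional accelerator between them on $\mathbb T$, with receptive field $R$ and period dividing $\ell$, satisfies*

$$\frac r{1-r}\ \ge\ \frac12\sinh\Big(c\,(L/\ell)^{d/2}\min\{1,|\Psi_\ell(\pi)-\Psi_\ell(\pi')|\}\Big),$$

*where $c$ depends only on $d$ and $\kappa$.*

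The proof is in Appendix B. The bound is linear in small changes of $\Psi_\ell$, so refining the ladder cannot evade it. Consider a convolutional ladder that starts from a product reference, with every step satisfying the hypotheses for the same $\ell$ and $\kappa$. Summing over the steps gives

$$\mathcal E\ge c\,(L/\ell)^{d/2}\min\{1,|\Psi_\ell(\pi^N)|\}. \tag{3}$$

The intermediate energies in (3) may themselves be learned.

For the geometric path, take $\ell\ge126R$ and suppose Assumption 1 holds uniformly for $\beta\le\bar\beta\le\beta_*$. Apply Theorem 2 to the accelerators in (2) with $\rho=3R$ and let $\delta\to0$. This gives $\lambda_{3R}(\beta)\ge c(L/\ell)^{d/2}|\partial_\beta\Psi_\ell(\pi^\beta)|$ for $\beta<\bar\beta$. Theorem 1 then yields

$$\Lambda_R^*\ge c\,(L/\ell)^{d/2}\,|\Psi_\ell(\pi^{\bar\beta})|. \tag{4}$$

## 5 Scaling across a Phase Transition

The $q$-state Potts model has $S=\{1,\dots,q\}$ and $h=-\sum_{i=1}^d\mathbf 1\{x_0=x_{e_i}\}$. The case $q=2$ is the Ising model. Let $\beta_c$ be the critical inverse temperature. The results of this section are proved in Appendix C.

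### 5.1 The Planar Law

**Theorem 3.** *Let $d=2$, $q\in\{2,3\}$ and $7\le R\le cL$.*

*(a) Let $\beta_c/2\le\beta_*\le\beta_c$, and let $\xi$ be the correlation length at $\beta_*$, with $\xi=\infty$ at $\beta_c$. With constants independent of $\beta_*$,*

$$c\,\frac LR\,e^{-CR/\xi}\ \le\ \mathcal E_R^*,\ \Lambda_R^*\ \le\ C\,\frac LR\,e^{-cR/\xi}.$$

*(b) At $\beta_*=\beta_c$, every ladder of $N$ steps in the definition of $\mathcal E_R^*$ has $\mathcal E\ge\frac12\sinh(cL/(NR))$.*

*(c) For fixed $\beta_*>\beta_c$, we have $\Lambda_R^*\asymp L/R$.*

### 5.2 Choosing between PT and APT

Charge $R$ for an APT iteration with receptive field $R$, and $1$ for a PT iteration. This counts rounds of communication between adjacent sites within the transport. The optimal cost of a round trip is then $2R(1+\mathcal E_R^*)$.

**Corollary 1.** *In the setting of Theorem 3(a), let $L$ be large and put $\xi_L=\min\{\xi,L\}$. The optimal cost of a round trip is of order $L$ for PT. For APT it satisfies*

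$$\inf_{R\ge1}2R(1+\mathcal E_R^*)\asymp\xi_L\log(eL/\xi_L).$$

Zhang et al. normalise a $K$-step accelerator by its $K+1$ target evaluations. If each step has radius at most $\rho_0$, then $R\le K\rho_0$. At criticality, their compute-normalised round trip rate therefore exceeds that of optimally tuned PT by a factor of at most $C\rho_0$, for every $K$, $N$ and choice of weights.

### 5.3 Avoiding the Critical Window

For a multimodal target, $\beta_*>\beta_c$, the cost in Theorem 3(c) comes from annealing through the transition. APT can avoid it by jumping to a very cold level and then heating.

**Proposition 2.** *Let $d=2$, $q\in\{2,3\}$ and $\beta_*>\beta_c$. There are convolutional ladders with $\beta_0=0$, $\beta_1>\beta_2>\dots>\beta_N=\beta_*$ and receptive field $O(\log L)$ whose inefficiency tends to $q-1$ as $L\to\infty$.*

With the same receptive field, every regular family along the monotone path has barrier at least $cL/\log L$. Covering the whole path finely can thus be far from the best design. The first accelerator in Proposition 2 breaks the colour symmetry, so local exploration should include a random permutation of the colours.

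### 5.4 Higher Dimensions

**Theorem 4.** *Consider the Ising model with $d\ge2$, fixed $\beta_*$ and $7\le R\le cL$.*

*(a) If $\beta_*<\beta_c$, then $\mathcal E_R^*,\ \Lambda_R^*\le CL^{d/2}e^{-cR}$.*

*(b) If $\beta_*\ge\beta_c$, then $\Lambda_R^*\ge L^{d/2}R^{-C}$.*

In case (a), a receptive field $C\log L$ drives the barrier to zero. In case (b), any receptive field $L^{o(1)}$ leaves the barrier at least $L^{d/2-o(1)}$.

## 6 Conclusion

For the planar models studied here, the best possible gain from local transports is set by the ratio of system size to correlation length. At a critical point it is a constant factor per unit of receptive field, and further training or width cannot change its order.

The results have limits. The upper bounds allow wide layers and many chains, so they do not bound arithmetic or training cost. At finite $N$ the lower bound uses weight sharing, and for learned paths it needs Assumption 1 at every level. Global layers such as attention are outside its scope. For $d\ge3$ we do not identify the power of $R$. Proposition 1 and (3) would give $(L/R)^{d/2}$ for any path satisfying Assumption 1 at all scales, with $|\Psi_\ell(\pi^{\beta_*})|\ge c$ and $\int I_\beta(k)\,\mathrm d\beta\le Ck^{-d}$. We have verified these conditions only in the plane.

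## References

R. Abbott et al. Aspects of scaling and scalability for flow-based sampling of lattice QCD. *Eur. Phys. J. A* 59, 2023.

M. Aizenman, D. Barsky and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* 47, 1987.

R. Assaraf and M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83, 1999.

A. Ballard and C. Jarzynski. Replica exchange with nonequilibrium switches. *PNAS* 106, 2009.

C. Bonanno et al. A scalable flow-based approach to mitigate topological freezing. arXiv:2601.20708, 2026a.

C. Bonanno et al. Unfreezing topology using out-of-equilibrium replica exchanges. arXiv:2611.34367, 2026b.

J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields* 186, 2023.

H. Duminil-Copin and I. Manolescu. Planar random-cluster model: scaling relations. *Forum Math. Pi* 10, 2022. arXiv:2011.15090.

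H. Duminil-Copin, V. Sidoravicius and V. Tassion. Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$. *Commun. Math. Phys.* 349, 2017. arXiv:1505.04159.

G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

P. Holderrieth, M. Albergo and T. Jaakkola. LEAPS: a discrete neural sampler via locally equivariant networks. *ICML*, 2025.

M. Invernizzi, A. Krämer, C. Clementi and F. Noé. Skipping the replica exchange ladder with normalizing flows. *J. Phys. Chem. Lett.* 13, 2022.

A. Kontorovich. On the tensorization of the variational distance. *Electron. Commun. Probab.* 30, 2025.

E. Lieb. A refinement of Simon's correlation inequality. *Commun. Math. Phys.* 77, 1980.

E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. *Commun. Math. Phys.* 313, 2012.

R. Ma, V. Khemani and S. Sang. Circuit-based characterization of finite-temperature quantum phases and self-correcting quantum memory. arXiv:2509.15204, 2025.

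W. Parry and S. Tuncel. *Classification Problems in Ergodic Theory*. Cambridge University Press, 1982.

B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Commun. Math. Phys.* 77, 1980.

S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *J. R. Stat. Soc. B* 84, 2022.

S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations. *Phys. Rev. Lett.* 100, 2008.

G. Xun, R. Masaoka, W. Cao and H. Watanabe. Local-channel inequivalence within analytic symmetry-broken phases. arXiv:2611.26139, 2026.

L. Zhang, P. Potaptchik, J. He, Y. Du, A. Doucet, F. Vargas, H.-D. Dau and S. Syed. Accelerated parallel tempering via neural transports. *ICLR*, 2026. arXiv:2502.10328.

## A The Optimal Barrier

### A.1 Proof of Theorem 1

Here $L$ is fixed, $\delta\to0$ and $\pi=\pi^\beta$. If two probability measures have densities $1+a$ and $1+b$ with respect to $\pi$, where $a,b=O(\delta)$, then expanding (1) gives

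$$r=\mathcal G_\beta(a-b)+O(\delta^2). \tag{5}$$

Also $\pi^{\beta+\delta}/\pi=1-\delta(H-\pi[H])+O(\delta^2)$.

**Lower bound.** Take a regular family, and let $\mu^\delta$ be the law of the forward endpoint. Since $\mathbb P^0=\mathbb Q^0$, we have $\mu^0=\pi$. For a forward gate $i$, let $\mu_i^\delta$ be the endpoint law when gate $i$ uses its probabilities at $\delta$ and all other gates use their limits. Path probabilities are products of gate probabilities, so

$$\mu^\delta/\pi=1+\sum_i g^i+O(\delta^2),\qquad g^i=\mu_i^\delta/\pi-1=O(\delta).$$

We claim that $g^i$ is a control variate of radius $3R$ centred at the site $v$ of the gate. To sample $\mu_i^\delta$, draw a path from $\mathbb P^0$, then redraw gate $i$ with its new probabilities, followed by all its descendants. This changes the endpoint only in $B_R(v)$ and reads the old path only in $B_{2R}(v)$.

Because $\mathbb P^0=\mathbb Q^0$, the old path can be drawn backwards from its endpoint. Its restriction to $B_{2R}(v)$ then requires only the endpoint spins in $B_{3R}(v)$. Hence $\mu_i^\delta=\pi\mathcal K$ for a kernel $\mathcal K$ that changes only $B_R(v)$ and reads only $B_{3R}(v)$. It follows that

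$$g^i(y)=\sum_x\frac{\pi(x)}{\pi(y)}\mathcal K(x,y)-1$$

depends only on $y_{B_{3R}(v)}$. Its conditional mean given the remaining spins is zero, since $\mathcal K$ leaves them unchanged. This proves the claim.

By data processing and (5),

$$r\ge r(\mu^\delta,\pi^{\beta+\delta})=\delta\,\mathcal G_\beta\Big(H+\delta^{-1}\sum_ig^i\Big)+O(\delta^2).$$

The functional $\mathcal G_\beta$ is convex and translation invariant. Averaging its argument over translations cannot increase it, and produces $H+\sum_vg_v$ for one control variate $g$ of radius $3R$. Thus $\lambda(\beta)\ge\lambda_{3R}(\beta)$.

**Construction.** Let $g$ have radius $\rho$ and fix $a>\|g\|_\infty$. At a site $v$, write $B=B_\rho(v)$, and let $x^b$ be $x$ with its restriction to $B$ replaced by $b$. Each site carries a *mark*, which is either blank or a pattern $b\in S^B$. The three layers are as follows.

1. Keep $x$, and give $v$ the mark $b$ with probability $\delta\,\pi(b\mid x_{B^c})(a+g_v(x^b))$. The total probability of a non-blank mark is $\delta a$.
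2. At each marked site with no other marked site within distance $2\rho$, exchange the mark with the spins in $B$. This is an involution. Call the new spins $y$.
3. Keep $y$ and erase the marks. Backwards, give $v$ the mark $b$ with probability $\delta\,\pi(b\mid y_{B^c})(a+g_v(y))$. The total is $\delta(a+g_v(y))$.

The radii are $\rho+1$, $3\rho$ and $\rho+1$, with sum at most $7\rho$.

Paths with two or more marks have probability $O(\delta^2)$. A path with one mark has probability $O(\delta)$, and its probabilities under $\mathbb P$ and $\mathbb Q$ agree up to $O(\delta^2)$, because

$$\pi(x)\pi(y_B\mid x_{B^c})=\pi(y)\pi(x_B\mid y_{B^c}).$$

Pairs of paths containing a mark therefore contribute $O(\delta^2)$ to (1). Up to $O(\delta^2)$, the unmarked path at $x$ has probabilities

$$\pi(x)(1-\delta aL^d)\qquad\text{and}\qquad\pi(x)\Big(1-\delta aL^d-\delta\Big(H-\pi[H]+\sum_vg_v\Big)(x)\Big).$$

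The expansion used for (5) now gives (2). For fixed $f$, the error is uniform over $\beta$ in compact intervals.

Finally, take a dense sequence of functions $f$. Let $\lambda^{(j)}(\beta)$ be the smallest value of $\mathcal G_\beta(H+\sum_vg_v)$ among the first $j$ of them. These functions are continuous and decrease to $\lambda_\rho$. Choosing the best of the first $j$ at each $\beta$ gives a regular family with barrier $\int\lambda^{(j)}$. On uniform ladders its inefficiency tends to the same integral, by (2). Let $j\to\infty$. ∎

### A.2 Proof of Proposition 1

Put $h_v^{(k)}=\pi^\beta[h_v\mid x_{B_k(v)^c}]$, which depends only on spins in $B_{k+1}(v)$. Taking $f=-h$ gives

$$\lambda_\rho(\beta)^2\le\operatorname{Var}\Big(\sum_vh_v^{(\rho)}\Big).$$

Suppose $k\ge\rho$ and $|u-v|\ge2k+2$. Conditioning first outside $B_k(u)$ and then outside $B_k(v)$ shows that

$$\operatorname{Cov}(h_u^{(\rho)},h_v^{(\rho)})=\operatorname{Cov}(h_u^{(k)},h_v^{(k)})\le I_\beta(k)^2.$$

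Use this with $k=2^j\rho$ when $4k\le|u-v|<8k$. When $|u-v|<4\rho$, use the Cauchy–Schwarz bound $I_\beta(\rho)^2$. The variance is then at most $CL^d\sum_kk^dI_\beta(k)^2$. Take square roots. ∎

## B Proof of Theorem 2

We need a weak form of the tensorisation inequality of Kontorovich (2025), for which we include a proof.

**Lemma 1.** *Let $t_i=\|\mu_i-\nu_i\|_{\rm TV}$ for $i\le M$, and $u=M^{-1/2}\sum_it_i$. Then $1-\|\bigotimes\mu_i-\bigotimes\nu_i\|_{\rm TV}\le e^{-u/8}$.*

*Proof.* The affinity $\mathrm{Aff}=\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$ is multiplicative over products and satisfies

$$1-\mathrm{TV}\le\mathrm{Aff}\le\sqrt{1-\mathrm{TV}^2}. \tag{6}$$

This gives the bound $e^{-\sum t_i^2/2}\le e^{-u^2/2}$, which suffices if $u\ge1$.

Suppose $u\le1$. By data processing, we may take $\mu_i,\nu_i$ to be Bernoulli with means $a_i$ and $a_i+t_i$. Let $Y$ be a sum of independent Bernoulli variables with means $a_i+\theta t_i$, for $\theta\in[0,1]$, and let $Y_{-i}$ omit the $i$-th. Let $\psi$ rise linearly from $0$ to $1$ on the interval $\sum a_i\pm3\sqrt M$ and be constant on either side. By Chebyshev's inequality, both $Y_{-i}$ and $Y_{-i}+1$ lie in this interval with probability at least $3/4$. Therefore

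$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E\psi(Y)=\sum_it_i\,\mathbb E[\psi(Y_{-i}+1)-\psi(Y_{-i})]\ge\frac u8 .$$

Integrating gives $\mathrm{TV}\ge u/8$. ∎

### B.1 Noise Coordinates

We run the same accelerator on $\mathbb T$, $\Gamma_2$ and $\Gamma_3$. Denote its path by $\mathbf x$, with input $x$ and output $y$. Realise each backward gate as a function of its inputs and an independent uniform variable. Let $z_v$ consist of $y_v$ and the uniforms at $v$. Then $\mathbf x_v$ is a function of $z_{B_R(v)}$. Define measures on the arrays $z$ by

$$\bar{\mathbb Q}=\pi'\otimes\text{uniforms},\qquad\bar{\mathbb P}=F\bar{\mathbb Q},\qquad F=\frac{Z'}{Z}\,\frac1{w(\mathbf x)}.$$

Since $F$ is a function of the path, $V:=\|\bar{\mathbb P}-\bar{\mathbb Q}\|_{\rm TV}$ equals $\|\mathbb P-\mathbb Q\|_{\rm TV}$. On $\mathbb T$ we therefore have $V\le r$. Two locality properties will be used.

**(L1)** The function $1/w$ is a product over $v$ of positive functions of $z_{B_{2R}(v)}$. Indeed, it is a product of Gibbs factors, gate densities, Jacobian factors and their reciprocals, each depending on some $\mathbf x_{B_R(v)}$.

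**(L2)** Under $\bar{\mathbb P}$, one can generate $z$ from $x\sim\pi$ and independent noise at each site, with $z_v$ using only the data in $B_{2R}(v)$. To do so, run the forward accelerator. Then draw each backward uniform from its conditional law given the inputs and output of its gate.

For a box $D$, let $E_D$ be conditional expectation under $\bar{\mathbb Q}$ given $z_{D^c}$. Let $t_D(z)$ be the total variation distance between the conditional laws of $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ given $z_{D^c}$. The conditional density ratio is $F/E_DF$, so

$$\|F-E_DF\|_1=2\,\bar{\mathbb P}[t_D], \tag{7}$$

where norms are taken under $\bar{\mathbb Q}$.

Call a box in $\Gamma_j$ *small* if, in each direction, its side is half the circumference plus $2\ell$. Let $\varepsilon$ be the maximum of $\bar{\mathbb P}_{\Gamma_j}[t_B]$ over $j\in\{2,3\}$ and small boxes $B$.

### B.2 From Boxes to the Small Tori

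Let $A_1,A_2$ be complementary halves of a box $D\subset\Gamma_j$, and put $D_i=A_i^{+\ell}\cap D$. Consider the kernel that resamples $D_1$ and then $D_2$ under $\bar{\mathbb Q}$.

Start from two arrays that agree outside $D$. By Assumption 1(2) for $\pi'$, the first update can be coupled to agree on $A_1$ with probability at least $\kappa$. On that event the arrays agree outside $D_2$, so the second update makes them equal.

The signed measure $(F-E_DF)\bar{\mathbb Q}$ has mass zero for each value of $z_{D^c}$. Dobrushin's contraction inequality therefore gives

$$\|E_{D_2}E_{D_1}F-E_DF\|_1\le(1-\kappa)\|F-E_DF\|_1 .$$

By the triangle inequality,

$$\kappa\|F-E_DF\|_1\le\|F-E_{D_1}F\|_1+\|F-E_{D_2}F\|_1 .$$

Apply this once in each direction, starting from $D=\Gamma_j$. The process ends with $2^d$ small boxes, so (7) yields

$$\|F_{\Gamma_j}-1\|_1\le2(2/\kappa)^d\varepsilon,\qquad j=2,3. \tag{8}$$

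### B.3 Cutting and Pasting

In $\Gamma_j$, call the sets $\{v:|v_1-is|\le\ell\}$, $i\in\mathbb Z_j$, *collars*, and the regions between them *gaps*. Let $a_i$ be the restriction of $z$ to collar $i$, and $b_i$ its restriction to the following gap. By (L1) and periodicity, there is a positive function $\Phi$, the same for both tori, such that

$$F_{\Gamma_j}=\frac{Z'_{\Gamma_j}}{Z_{\Gamma_j}}\prod_{i\in\mathbb Z_j}\Phi(a_i,b_i,a_{i+1}). \tag{9}$$

Under $\bar{\mathbb Q}$, the gaps are independent given the collars. Their laws $\Pi(\cdot\mid a_i,a_{i+1})$ do not depend on $j$.

The collars are independent given everything outside their $\ell$-neighbourhoods. Let $\nu$ be the law of a collar under one fixed such boundary condition. By Assumption 1(1), the joint law of the collars is at least $\kappa^j\nu^{\otimes j}$.

Draw $a_1,a_2,a_3$ independently from $\nu$. For each of the six ordered pairs $i\ne i'$, independently draw a gap from $\Pi(\cdot\mid a_i,a_{i'})$. The cycles $(12),(13),(23)$ give three arrays on $\Gamma_2$. The cycles $(123),(132)$ give two arrays on $\Gamma_3$. Each of these two families uses every ordered pair exactly once. The factors $\Phi$ in (9) therefore cancel:

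$$\frac{F_{12}F_{13}F_{23}}{F_{123}F_{132}}=\exp\big(\Psi_\ell(\pi')-\Psi_\ell(\pi)\big). \tag{10}$$

Each of the five arrays has law at most $\kappa^{-3}\bar{\mathbb Q}$. By (8), the sum of the five values of $|F-1|$ has mean at most $C_0\varepsilon$, where $C_0=10\kappa^{-3}(2/\kappa)^d$. So some outcome has sum at most $C_0\varepsilon$. If $C_0\varepsilon\le1/2$, take logarithms in (10) and use $|\log F|\le2|F-1|$. Whether or not $C_0\varepsilon\le1/2$, we obtain

$$\min\{1,|\Psi_\ell(\pi')-\Psi_\ell(\pi)|\}\le2C_0\varepsilon. \tag{11}$$

### B.4 From One Box to the Large Torus

Let $B\subset\Gamma_j$ attain $\varepsilon$. The set $B^{+3\ell}$ does not wrap around $\Gamma_j$, and its sides are at most $38\ell$. Place $M=\lfloor L/(60\ell)\rfloor^d$ copies $B^1,\dots,B^M$ of $B$ in $\mathbb T$, translated by multiples of $60\ell$. Their $3\ell$-neighbourhoods are disjoint and carry the same local rules as $B^{+3\ell}$.

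By (L1), $t_{B^i}$ is the same function of the array near $B^i$ as $t_B$ is near $B$, and it reads only the $4R$-neighbourhood. By (L2), it is a function of $x$ and the noise within distance $6R\le\ell$ of $B^i$.

Condition on $x$ outside the $2\ell$-neighbourhoods of the copies. The $t_{B^i}$ are then independent. By Assumption 1(1) for $\pi$, applied to $B^{+\ell}$, each has conditional mean at least $\kappa\varepsilon$. Since $e^{-t}\le1-t/2$ on $[0,1]$,

$$\bar{\mathbb P}\Big[\exp\Big(-\frac{\sum_it_{B^i}}{8\sqrt M}\Big)\Big]\le e^{-\alpha},\qquad\alpha=\frac{\kappa\varepsilon\sqrt M}{16}.$$

Now condition instead on $z$ outside $\bigcup_iB^i$. Both $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ become products over the copies. Let $T$ be the total variation distance between these products. Lemma 1 gives $\bar{\mathbb P}[1-T]\le e^{-\alpha}$.

The two outside marginals are within distance $V$, so the triangle inequality gives $\bar{\mathbb P}[T]\le2V$. Next, the affinity of $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ is the integral of the conditional affinity against the geometric mean of the outside marginals. Cauchy–Schwarz and (6) give

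$$1-V\le\bar{\mathbb P}[1-T^2]^{1/2}\le\sqrt2\,e^{-\alpha/2}.$$

Consequently

$$\frac r{1-r}\ge\frac V{1-V}\ge\frac{1-e^{-\alpha}}{2\sqrt2\,e^{-\alpha/2}}\ge\frac12\sinh(\alpha/2).$$

Substituting (11) completes the proof. ∎

## C Potts and Ising Models

### C.1 Random-Cluster Estimates

We use the Edwards–Sokal coupling, the FKG inequality, and monotonicity in $p$ and in boundary conditions (Grimmett, 2006). Put $p=1-e^{-\beta}$. For a set of sites $D$, let $\phi_D$ be the random-cluster measure on the edges touching $D$, with $D^c$ wired.

For a colouring $\sigma$ of $D^c$, let $\mathcal C_\sigma$ be the decreasing event that no open path joins two differently coloured sites of $D^c$. The Potts partition function in $D$ with boundary condition $\sigma$ is proportional to $\phi_D(\mathcal C_\sigma)$. The Potts measure is obtained by colouring the clusters of $\phi_D(\cdot\mid\mathcal C_\sigma)$.

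Write $\phi_k^0,\phi_k^1$ for the free and wired measures on $B_k$, and put $\theta_k=\phi^1_{2k}(B_k\not\leftrightarrow\partial B_{2k})$. The first lemma uses a coupling of the kind found in Lubetzky & Sly (2012), whose two-block argument also underlies Appendix B.2.

**Lemma 2.** *Let $A\subset D$, and let $\sigma,\sigma'$ differ only on $J\subset D^c$. The total variation distance between the corresponding laws of $x_A$ is at most $\phi_D(J\leftrightarrow A\text{ through }D)$.*

*Proof.* Couple $\omega\sim\phi_D$ with samples from $\phi_D(\cdot\mid\mathcal C_\sigma)$ and $\phi_D(\cdot\mid\mathcal C_{\sigma'})$, revealing one edge at a time with a common uniform variable. FKG and monotonicity keep both conditioned samples below $\omega$. Reveal the edges touching $J\cup W$, where $W\subset D$ is the growing set reached from $J$ through $D$ by $\omega$-open edges.

At the end, every edge from $J\cup W$ to $D\setminus W$ is closed in all three samples. Both the cluster weight and the compatibility events then factorise between revealed and unrevealed edges. The unrevealed factors are the same for $\sigma$ and $\sigma'$. We may therefore couple the spins to agree on $D\setminus W$. ∎

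**Lemma 3.** *Let $\ell=16k$, and let $A$ have diameter at most $60\ell$. Any two conditional laws of $x_A$ given the spins outside $A^{+\ell}$ have ratio at least $\theta_k^{C_d}$.*

*Proof.* Let $D=A^{+\ell}\setminus A$, and let $J$ be the sites at distance exactly $\ell/2$ from $A$. Then $D\setminus J$ splits into an inner part $D_1$ and an outer part $D_2$. Let $\sigma_1$ colour $A$ and $\sigma_2$ colour the exterior. Among the edges touching $D_i$, define two decreasing events:

- $\mathcal C_i$: no open path joins sites coloured differently by $\sigma_i$;
- $\mathcal N_i$: no open path joins $J$ to a site coloured by $\sigma_i$.

Let $a_i(\sigma_i)$ be the probability of $\mathcal C_i$ under $\phi_{D_i}$ given that all edges touching $J$ are closed. Closing these edges decouples the two parts and can only favour compatibility. Hence $\phi_D(\mathcal C_{\sigma_1,\sigma_2})\le a_1a_2$.

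Wiring $J$ also decouples the two parts, and gives

$$\phi_D(\mathcal C_{\sigma_1,\sigma_2})\ge\prod_{i=1}^2\phi_{D_i}(\mathcal C_i\cap\mathcal N_i).$$

Explore the cluster of $J$ under $\phi_{D_i}$. On $\mathcal N_i$, the unexplored edges have the law defining $a_i$, conditioned on further edges being closed. Thus $\phi_{D_i}(\mathcal C_i\mid\mathcal N_i)\ge a_i$.

Cover the sites at distance $\ell/4$ from $A$ by at most $C_d$ balls of radius $k$ centred at such sites. The concentric balls of radius $2k$ lie in $D_1$. If none of the resulting annuli is crossed, $\mathcal N_1$ occurs. By FKG, $\phi_{D_1}(\mathcal N_1)\ge\theta_k^{C}$. The same argument at distance $3\ell/4$ bounds $\phi_{D_2}(\mathcal N_2)$.

So $\phi_D(\mathcal C_{\sigma_1,\sigma_2})$ equals $a_1(\sigma_1)a_2(\sigma_2)$ up to a factor in $[\theta_k^{2C},1]$. Multiply by the Gibbs weight of the edges inside $A$ and normalise over $\sigma_1$. The factor $a_2$ cancels, which proves the claim. ∎

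**Lemma 4.** *Suppose that, on all sufficiently long tori with cross-section $\mathbb Z_s^{d-1}$, the random-cluster probability of $0\leftrightarrow ne_1$ is at least $b\gamma^n$. Suppose this holds for infinitely many $n$, with $b,\gamma>0$ fixed. Then $\Psi_\ell(\pi^\beta)\ge\gamma^{2s}/2$.*

*Proof.* The transfer matrix is symmetric with positive entries. Order its eigenvalues as $t_0>|t_1|\ge|t_2|\ge\cdots$. On the infinite cylinder, the covariance of $\mathbf 1\{x_0=1\}$ and $\mathbf 1\{x_{ne_1}=1\}$ is at most $|t_1/t_0|^n$. It also equals $(q-1)/q^2$ times the limiting connection probability. Hence $|t_1/t_0|\ge\gamma$.

Since $s$ is even, the numbers $a_i=(t_i/t_0)^s$ lie in $[0,1]$. Therefore

$$\Psi_\ell=3\log\sum_ia_i^2-2\log\sum_ia_i^3\ge\log\sum_ia_i^2\ge\log(1+a_1^2)\ge\tfrac12\gamma^{2s}.\qquad∎$$

### C.2 Planar Inputs

Let $d=2$ and $q\in\{2,3\}$, and let $p$ range over a compact interval in $(0,1)$. Let $\xi_p\ge1$ be the characteristic length of Duminil-Copin & Manolescu (2022). By their Theorem 1.3 it is comparable to the correlation length. For an edge $e$ at the origin, put $\Delta_p(k)=\phi_k^1[\omega_e]-\phi_k^0[\omega_e]$. We use four published facts.

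**(F1)** At $p_c$, a rectangle of bounded aspect ratio with free boundary conditions on its own boundary is crossed with probability at least $c$ (Duminil-Copin et al., 2017, Theorem 7).

**(F2)** At scales $k\le\xi_p$, rectangles of bounded aspect ratio have primal and dual crossing probabilities at least $c$. This is uniform over boundary conditions at distance proportional to $k$ (Duminil-Copin & Manolescu, 2022, Theorem 2.1). In particular $\theta_k\ge c$.

**(F3)** For $p<p_c$ and $k\ge2\xi_p$, we have $\phi_k^1(B_{\xi_p}\leftrightarrow\partial B_k)\le Ce^{-ck/\xi_p}$ (ibid., Section 2.4). By duality, for $p>p_c$ the same holds for dual connections under $\phi_k^0$.

**(F4)** For $k\le\xi_p$, the derivative in $p$ of the infinite-volume crossing probability of $B_k$ is at least $ck^2\Delta_p(k)$ (ibid., Corollary 1.7). Integrating gives

$$\int_{\{p:\ \xi_p\ge k\}}\Delta_p(k)\,\mathrm dp\le Ck^{-2}. \tag{12}$$

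### C.3 Proof of Theorem 3: Lower Bounds

We first verify Assumption 1 for all $\beta\le\beta_c$ and all $\ell$ divisible by $16$, with a universal $\kappa$. Part 1 follows from Lemma 3, (F2) at $p_c$, and monotonicity in $p$.

If $D$ is the whole torus, part 2 follows from part 1. Otherwise let $D'=A^{+\ell}\cap D$. The set $D'\setminus A$ consists of two rectangles of width $\ell$ and length between $\ell$ and $60\ell$. A path through $D'$ from $D\setminus D'$ to $A$ must cross one of them.

For such a rectangle $U$, the planar dual of $\phi_U$ is a free measure on a rectangle, with parameter at least $p_c$. By (F1), it contains a blocking dual path with probability at least $c$. Comparison of boundary conditions and FKG show that both rectangles are blocked under $\phi_{D'}$ with probability at least $c^2$. Lemma 2 gives part 2.

Now let $\beta_c/2\le\beta_*\le\beta_c$, and put $k=\min\{\ell,\xi_p\}$ at $\beta_*$. To connect $0$ to $ne_1$, it suffices to have $O(1+n/k)$ crossings of overlapping rectangles at scale $k$, and to open all edges within distance $2k$ of the two endpoints. By (F2) and FKG, Lemma 4 applies with $\gamma=e^{-C/k}$. Hence

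$$\Psi_\ell(\pi^{\beta_*})\ge c\,e^{-C\ell/\xi}. \tag{13}$$

For a ladder of period $m$, let $\ell$ be the least multiple of $16m$ that is at least $6R$, so that $\ell\le22R$. Then (3) and (13) give the lower bound on $\mathcal E_R^*$.

At $\beta_*=\beta_c$, some step changes $\Psi_\ell$ by at least $c/N$, and Theorem 2 gives (b).

Finally, (4) with $\ell=128R$ and $\bar\beta=\min\{\beta_*,\beta_c\}$ gives the lower bounds on $\Lambda_R^*$ in (a) and (c).

### C.4 Proof of Theorem 3: Upper Bounds

Let $G_k$ be the conditional probability that the endpoints of $e$ agree, given $x_{B_k^c}$, and let $\bar G$ be its mean. By the Edwards–Sokal coupling and FKG,

$$pG_k(\sigma)=\phi_{B_k}[\omega_e\mid\mathcal C_\sigma]\le\phi_k^1[\omega_e],\qquad p\bar G\ge\phi_k^0[\omega_e].$$

Since $G_k-\bar G$ has mean zero, this one-sided bound gives

$$\|G_k-\bar G\|_1\le2\Delta_p(k)/p. \tag{14}$$

For $j<k$, let $\mathcal A$ be the event $B_j\leftrightarrow\partial B_k$. Exploring the boundary cluster gives $\phi_k^1[\omega_e\mid\mathcal A^c]\le\phi_k^0[\omega_e]$. The event $\mathcal A$ depends only on edges outside $B_j$, so $\phi_k^1[\omega_e\mid\mathcal A]\le\phi_j^1[\omega_e]$. As $\phi_k^0[\omega_e]\ge\phi_j^0[\omega_e]$, we obtain

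$$\Delta_p(k)\le\phi_k^1(\mathcal A)\,\Delta_p(j). \tag{15}$$

Exploring the outermost open circuit instead gives the same inequality with the $\phi_k^0$-probability of a dual crossing of the annulus.

Fix $p_0<p_c<p_1$. For $p\le p_0$, use Lemma 2, (F3) and monotonicity in $p$. For $p\ge p_1$, use (14), the dual form of (15), (F3) and monotonicity. In both cases,

$$I_\beta(k)\le Ce^{-ck},\qquad p\notin(p_0,p_1). \tag{16}$$

For $p\in[p_0,p_1]$, let $n$ be the largest power of two not exceeding $\min\{k,\xi_p\}$. If $n<32$, then (14), (15) and (F3) again give $I_\beta(k)\le Ce^{-ck}$.

Suppose $n\ge32$. Apply Lemma 3 with $A=B_{n/2}$ and $\ell=n/2$, using (F2). The function $G_{n/4}$ depends only on $x_A$, and $G_k$ is a conditional average of $G_n$. Hence

$$\|G_k-\bar G\|_\infty\le\|G_n-\bar G\|_\infty\le C\|G_{n/4}-\bar G\|_1\le C\Delta_p(n/4).$$

We also have

$$\|G_k-\bar G\|_1\le C\Delta_p(n/4)\,e^{-ck/n}.$$

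For $k\ge2\xi_p$ this follows from (14), (15) or its dual form, and (F3). For $k<2\xi_p$ we have $k\le4n$, and it follows from (14) and monotonicity of $\Delta_p$.

Now use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ for each of the two edges in $h$. This gives

$$I_\beta(k)\le C\Delta_p(n/4)\,e^{-ck/n}.$$

Put $\xi=\infty$ when $\beta_*\ge\beta_c$. The correlation length increases with $\beta$ below $\beta_c$, so $n\le C\xi$ for all $\beta\le\beta_*$. Split the integral according to the value of $n$ and apply (12):

$$\int_0^{\beta_*}I_\beta(k)\,\mathrm d\beta\le Ce^{-ck}+C\sum_{n=2^i\le\min\{k,C\xi\}}n^{-2}e^{-ck/n}\le Ck^{-2}e^{-ck/\xi}.$$

Proposition 1 then gives $\int_0^{\beta_*}\lambda_\rho\,\mathrm d\beta\le C(L/\rho)e^{-c\rho/\xi}$, and Theorem 1 completes the proof. ∎

### C.5 Proof of Corollary 1

Since $\operatorname{Var}_{\pi^\beta}H=-\partial_\beta\pi^\beta[H]$, Cauchy–Schwarz bounds the barrier of PT by $\sqrt{2\beta_*}\,L$. Every PT ladder has inefficiency at least $\mathcal E_7^*\ge cL$. This proves the claim for PT, and the same lower bound covers $R<7$.

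For $7\le R\le cL$, Theorem 3 bounds the cost below by $c(R+Le^{-CR/\xi})$ and above by $C(R+Le^{-cR/\xi})$. Larger $R$ costs at least $cL$. If $\xi\ge L$, the optimum is therefore of order $L$.

Otherwise put $u=L/\xi\ge1$. Either $R\ge\xi\log(eu)/(2C)$, or

$$Le^{-CR/\xi}\ge\xi\sqrt{u/e}\ge c\,\xi\log(eu).$$

As also $L\ge\xi\log(eu)$, this proves the lower bound. For the upper bound, take $R=\lceil C\xi\log(eu)\rceil$ if this is at most $cL$, and $R=7$ otherwise. ∎

### C.6 Proof of Proposition 2

Take $\beta_1=L^3$. Since $q^{L^2}e^{-L^3}\to0$, the law $\pi^{\beta_1}$ is within $o(1)$ in total variation of the uniform law $U$ on the $q$ constant configurations.

Between $\beta_0=0$ and $\beta_1$, use one stochastic layer that ignores its input. Forwards, each spin equals $1$ with probability $1-L^{-3}$ and is otherwise uniform on the other colours. Backwards, each spin is uniform. The initial configuration is independent of the final one under both path measures, and has the same law under both. Hence

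$$r_1=r(\delta_{\mathbf 1},U)+o(1)=1-1/q+o(1).$$

This step contributes $q-1+o(1)$ to the inefficiency.

Between $\beta_1$ and $\beta_*$, use the accelerators of Appendix A.1 with $f=-h$ and the two directions exchanged. This leaves their rejection rates unchanged. By Proposition 1 and (16),

$$\int_{\beta_*}^{\beta_1}\mathcal G_\beta\Big(\sum_vh_v^{(\rho)}\Big)\mathrm d\beta\le CL^4e^{-c\rho}.$$

For $\rho=\lceil C\log L\rceil$ with $C$ large, this tends to zero. By (2), a sufficiently fine ladder contributes $o(1)$. ∎

### C.7 Proof of Theorem 4

Write the spins as $\pm1$. Let $\mu_\beta(k)=\phi_k^1(0\leftrightarrow\partial B_k)$, which is the magnetisation at the origin with plus spins on $\partial B_k$. Let

$$\chi_\beta(k)=\sum_{u\in\partial B_k}\phi_k^0(0\leftrightarrow u).$$

The Simon–Lieb inequality gives $\mu_\beta(k)\le\chi_\beta(k)$ and $\chi_{\beta_c}(k)\ge1$ (Simon, 1980; Lieb, 1980). For $\beta<\beta_c$ the two-point function, and hence $\chi_\beta(k)$, decays exponentially (Aizenman et al., 1987).

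**(a)** By Lemma 2, $I_\beta(k)\le C\mu_{\beta_*}(k-1)\le Ce^{-ck}$ for all $\beta\le\beta_*$. Apply Proposition 1 and Theorem 1.

**(b)** Put $\ell=128R$ and $k=\ell/16$. The function $\beta\mapsto\chi_\beta(k)$ is continuous and increasing, and vanishes at $0$. Choose $\bar\beta<\beta_c$ with

$$\chi_{\bar\beta}(k)=\tfrac12(60\ell)^{-d}.$$

For $\beta\le\bar\beta$, a union bound gives $\theta_k\ge1/2$. Lemma 3 then gives Assumption 1(1).

For part 2 we use the inequality of Ding et al. (2023). For a finite ferromagnetic Ising model with external fields $a$ and $b\ge0$, it states that

$$\langle x_v\rangle_{a+b}-\langle x_v\rangle_{a-b}\le\langle x_v\rangle_b-\langle x_v\rangle_{-b}.$$

Apply it on $D'=A^{+\ell}\cap D$. Let $a$ be the field induced by the common spins outside $D$, and $b$ the field induced by plus spins on $D\setminus D'$. For $v\in A$, the field $b$ vanishes on $B_k(v)$, so Griffiths' inequality bounds the right side by $2\mu_\beta(k)$. A monotone coupling of all boundary conditions on $D\setminus D'$ now bounds the total variation distance on $A$ by $|A|\mu_\beta(k)\le1/2$.

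Finally, at $\bar\beta$, symmetry provides $u\in\partial B_k$ with $u_1=k$ and $\phi_k^0(0\leftrightarrow u)\ge\ell^{-C}$. Reflect this event in the hyperplane $\{v_1=k\}$ and translate the pair along the axis. By FKG, on long tori the probability of $0\leftrightarrow2jke_1$ is at least $\ell^{-2Cj}$. Lemma 4 applies with $\gamma=\ell^{-C/k}$ and gives $\Psi_\ell(\pi^{\bar\beta})\ge\ell^{-C'}$. The conclusion follows from (4). ∎
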